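# Characteristic Guidance without the Harmonic Ansatz: A Density Bound for Bounded Data and Asymptotically Exact Cooling of a Mean-Field Magnet

Claude

*Autonomous unpublished manuscript*

## Abstract

Characteristic guidance corrects classifier-free guidance by evaluating two diffusion models at shifted inputs. Its derivation rests on a harmonic ansatz that no bounded distribution satisfies, apart from a point mass. We analyze the method without the ansatz, for exact scores in continuous time, with the shift chosen to maximize a natural potential. For all bounded data with a normalizable target, the SDE and ODE samplers have law at most $e^\Gamma$ times the target. Here $\Gamma$ is a Rényi divergence from the nearest admissible exponential tilt of the unconditional model to the target. When $\Gamma$ stays bounded, we give a necessary and sufficient condition for the SDE to be asymptotically exact on path space. We then prove that its output is exact in total variation in the high-dimensional limit, for weakly coupled data and smooth likelihoods of finitely many averaged features. This requires a non-critical target with one phase or a symmetric pair. In particular, two diffusion models of the Curie–Weiss magnet above the Curie temperature yield asymptotically exact samples at every positive temperature below it.

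## 1 Introduction

Diffusion models generate data by reversing a noising process (Ho et al., 2020; Song et al., 2021). Given a conditional model $p$ and an unconditional model $q$, guidance at scale $\omega$ aims at the sharpened distribution $\pi\propto p^{1+\omega}q^{-\omega}$. Classifier-free guidance (Ho & Salimans, 2022) extrapolates the two scores linearly, and it misses $\pi$ even for Gaussians.

Zheng & Lan (2024) traced this failure to the non-linearity of the score Fokker–Planck (FP) equation and proposed characteristic guidance. They proved it exact under a harmonic ansatz, which holds for Gaussians. Their magnet experiment lies outside that ansatz. Two models trained at and above the Curie temperature were guided to a lower temperature, and the samples split into two phases that neither model had seen. To our knowledge, no published theorem explains such behavior.

This paper gives a theory that needs no ansatz. We assume bounded data, a normalizable target, exact scores and continuous time. We show that the shift equation is the stationarity condition of a potential, and we select its maximizer. There are three main results.

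1. For the SDE and the ODE, the output law satisfies $\nu\le e^\Gamma\pi$ for an explicit gap $\Gamma$ (Theorem 5.2).
2. For bounded $\Gamma$, the SDE is asymptotically exact on path space if and only if the gap, recomputed along the path, asymptotically never rises (Theorem 5.3).
3. For weakly coupled data and non-critical mean-field likelihoods, the SDE is asymptotically exact within the phases of the target (Theorem 5.4). With one phase or a symmetric pair, its total variation error tends to zero.

The third result concerns the joint law of all coordinates, and it holds on both sides of a phase transition.

## 2 Related Works

### 2.1 The Error of Guidance

Bradley & Nakkiran (2024), Chidambaram et al. (2024) and Ventura et al. (2026) describe the bias of classifier-free guidance in solvable models. Moufad et al. (2025) identify its missing term as the gradient of a Rényi divergence. Skreta et al. (2025) and Jiang & Ma (2026) derive path weights for its SDE and ODE. These results give the zero-shift cases of Lemma 5.1(b) and (c), and implicitly that of Theorem 5.2. We study what optimizing the shift achieves.

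### 2.2 Exponential Tilts and Localization

Moitra et al. (2026a) show that an input shift implements a linear exponential tilt. Moitra et al. (2026b) combine such tilts to sample known convex rewards of $k$ features, in Wasserstein distance and in time exponential in $k$. Theorem 5.4 restricts the data more than they do. It allows non-convex likelihoods, gives total variation convergence, and concerns a rule that sees only the two denoisers.

We work in the coordinates of stochastic localization (Eldan, 2013; Montanari, 2023) and use the variance estimate of Chen & Eldan (2022). The idea behind Theorem 5.2 parallels open-loop feedback control, where re-optimizing a plan is no worse than keeping it (Bertsekas, 2005). Appendix C adapts the contraction method of Dobrushin (1970).

## 3 Background

### 3.1 DDPM and the FP Equation

Write a noisy sample as $\mathbf x=\sqrt{\bar\alpha}\,x+\sigma\epsilon$ with $\sigma^2=1-\bar\alpha$. We use the coordinates $y=\sqrt{\bar\alpha}\,\mathbf x/\sigma^2$ and $\tau=\bar\alpha/\sigma^2$, so sampling runs from $\tau=0$ to $\tau=\infty$. For a law $\mu$ on $\mathbb R^N$ with bounded support, set

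$$\Lambda_\mu(y,\tau)=\log\int e^{y\cdot x-\tau|x|^2/2}\,d\mu,\qquad d\mu_{y,\tau}=e^{y\cdot x-\tau|x|^2/2-\Lambda_\mu}\,d\mu .$$

The posterior $\mu_{y,\tau}$ has mean $D_\mu=\nabla\Lambda_\mu$, the denoiser, and covariance $\nabla^2\Lambda_\mu$. The ideal noise prediction is $\epsilon_\mu=(\mathbf x-\sqrt{\bar\alpha}D_\mu)/\sigma$. The FP equation becomes $\mathcal M[\Lambda_\mu]=0$, where

$$\mathcal M[V]=\partial_\tau V+\tfrac12\Delta V+\tfrac12|\nabla V|^2 .$$

Up to a time-dependent factor, $\nabla\mathcal M[V]$ is what Zheng & Lan call the mixing error of the denoiser $\nabla V$.

A denoiser $D$ defines two samplers, each of which outputs $Y_\tau/\tau$ as $\tau\to\infty$:

$$\text{SDE:}\quad dY_\tau=D(Y_\tau,\tau)\,d\tau+dB_\tau,\qquad Y_0=0;$$

$$\text{ODE:}\quad \dot z_s=D(sz_s,s^2),\qquad z_0\sim\mathcal N(0,I),\qquad Y_{s^2}=sz_s .$$

For $D=D_\mu$, the path law $\mathbb P_\mu$ of the SDE is that of $\tau X+W_\tau$, with $X\sim\mu$ and $W$ an independent Brownian motion. Given the past $\mathcal F_\tau$, the law of $X$ is $\mu_{Y_\tau,\tau}$. On $\mathcal F_\tau$, the density of $\mathbb P_\mu$ with respect to Wiener measure is $e^{\Lambda_\mu(Y_\tau,\tau)}$.

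### 3.2 Characteristic Guidance

Throughout, $p\ll q$ have bounded support, $\omega>0$, and

$$d\pi=Z^{-1}(dp/dq)^{1+\omega}\,dq,\qquad Z<\infty .$$

Fix an orthogonal projection $\mathbf P$ with range $E$. Characteristic guidance predicts the noise $(1+\omega)\epsilon_p(\mathbf x_1)-\omega\epsilon_q(\mathbf x_2)$, where

$$\mathbf x_1=\mathbf x+\omega\Delta\mathbf x,\qquad \mathbf x_2=\mathbf x+(1+\omega)\Delta\mathbf x,\qquad \Delta\mathbf x=\sigma\mathbf P[\epsilon_q(\mathbf x_2)-\epsilon_p(\mathbf x_1)] .$$

Put $v=\sqrt{\bar\alpha}\,\Delta\mathbf x/\sigma^2$, $y_1=y+\omega v$ and $y_2=y+(1+\omega)v$. The rule becomes

$$D_{CH}=(1+\omega)D_p(y_1,\tau)-\omega D_q(y_2,\tau),\tag{1}$$

$$v\in E,\qquad \mathbf P\,[D_p(y_1,\tau)-D_q(y_2,\tau)]=0.\tag{2}$$

The choice $\mathbf P=0$ is classifier-free guidance.

## 4 Problem Description

The harmonic ansatz asks that $\Delta D_\mu=0$. For bounded data $D_\mu$ is bounded, so Liouville's theorem would make it constant and $\mu$ a point mass. Moreover, equation (2) can have several solutions. A theory for such data must therefore provide:

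- a training-free rule for choosing among the solutions;
- a guarantee on the output when the mixing error is not zero;
- conditions under which the output converges to $\pi$.

## 5 Methodology

### 5.1 The Maximizing Characteristic

Define

$$V_v(y,\tau)=(1+\omega)\Lambda_p(y_1,\tau)-\omega\Lambda_q(y_2,\tau),\qquad V=\sup_{v\in E}V_v .$$

Let $\alpha=\omega/(1+\omega)$. Write

$$\operatorname{Aff}(\mu,\mu')=\int(d\mu)^\alpha(d\mu')^{1-\alpha},\qquad R_\alpha(\mu\|\mu')=-(1+\omega)\log\operatorname{Aff}(\mu,\mu')$$

for the affinity and the Rényi divergence of order $\alpha$.

**Lemma 5.1.**

(a) *The solutions of (2) are the critical points of $v\mapsto V_v$ on $E$, and (1) equals $\nabla_yV_v$.*

(b) $\log Z+\Lambda_\pi(y,\tau)-V_v(y,\tau)=R_\alpha(q_{y_2,\tau}\|\pi_{y,\tau})$.

(c) $\mathcal M[V_v]=\frac{\omega(1+\omega)}2\,|D_p(y_1,\tau)-D_q(y_2,\tau)|^2\ge0$.

From now on, characteristic guidance means the denoiser $\nabla V$. This gradient exists for almost every $y$, and there it equals (1) at any maximizing solution of (2). If the supremum is not attained, it is a limit of (1) along shifts whose residual in (2) tends to zero. The selection needs no training, because differences of $V_v$ are line integrals of the two denoisers.

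By part (b), the rule finds the unconditional posterior closest to the unknown target posterior. We call the remaining divergence the **gap**:

$$g(y,\tau)=\log Z+\Lambda_\pi-V=\inf_{\theta\in E}R_\alpha(q_{y+\theta,\tau}\|\pi_{y,\tau}),\qquad \Gamma=g(0,0).\tag{3}$$

Jensen's inequality gives

$$\Gamma\le\inf_{\theta\in E}\mathrm{KL}(q_{\theta,0}\|\pi).\tag{4}$$

### 5.2 Theoretical Foundation

The sign in Lemma 5.1(c) survives the supremum. This yields a one-sided guarantee for all data in Section 3.2.

**Theorem 5.2 (Domination).** *For the SDE and for every solution of the ODE, the law of $Y_\tau$ is at most $e^\Gamma$ times its law under $\mathbb P_\pi$. Consequently the output law $\nu$ satisfies*

$$\nu(\Omega)\le e^\Gamma\pi(\Omega)\qquad\text{for every Borel set }\Omega .$$

For the ODE, $\nabla V$ may be any subgradient where $V$ is not differentiable, and $\nu$ is any weak limit point of the law of $Y_\tau/\tau$.

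The theorem limits both artifacts and loss of diversity. A set of target mass much smaller than $e^{-\Gamma}$ is rarely produced. A set containing half of the samples has target mass at least $e^{-\Gamma}/2$.

The remaining theorems concern the SDE. Let $\mathbb Q$ be its path law, let $\mathbb P=\mathbb P_\pi$, and put

$$g_\tau=g(Y_\tau,\tau),\qquad \mathrm{Rise}=\sup_{\tau\le\tau'}(g_{\tau'}-g_\tau).$$

**Theorem 5.3 (Exactness criterion).** *For $0<\varepsilon\le1/2$,*

$$\frac\varepsilon6\,\mathbb P(\mathrm{Rise}\ge\varepsilon)\ \le\ \mathrm{TV}(\mathbb Q,\mathbb P)\ \le\ \mathbb P(\mathrm{Rise}\ge\varepsilon)+\sqrt{\varepsilon\Gamma}.$$

*Hence, along any sequence of problems with bounded $\Gamma$, $\mathrm{TV}(\mathbb Q,\mathbb P)\to0$ if and only if $\mathrm{Rise}\to0$ in $\mathbb P$-probability.*

This criterion replaces the harmonic ansatz. It involves neither the dimension nor any derivative of the gap, and it is tested only on typical paths of the target.

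### 5.3 Exactness in High Dimension

Fix $\delta\in(0,1]$. We call a law **weakly coupled** if it has the form

$$\propto e^{x^\top Jx/2}\prod_{i=1}^N\rho_i(dx_i),\qquad \max_i\sum_j|J_{ij}|\le1-\delta .$$

Here $J$ is symmetric with zero diagonal, and the $\rho_i$ are arbitrary laws on $[-1,1]$. The interaction graph is unrestricted.

For each $N$, let $q$ be weakly coupled. Let $A$ be a $k\times N$ matrix with entries bounded in absolute value by $N^{-1/2}$, and set

$$\Phi(x)=Ax/\sqrt N,\qquad dp\propto e^{NF(\Phi(x))}\,dq .$$

The number $k$, the function $F\in C^2(\mathbb R^k)$ and the scale $\omega$ are fixed. We assume that

$$\psi_N(\theta)=N^{-1}\log\mathbb E_q\,e^{N\theta\cdot\Phi}$$

converges pointwise to a function $\psi$. Appendix D shows that $\psi$ is then $C^2$.

The **phases** of the target are the maximizers $u$ of $(1+\omega)F-\psi^*$, where $\psi^*$ is the Legendre transform. A phase is **non-critical** if

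$$S\succ0\quad\text{and}\quad S^{-1}\succ(1+\omega)H,\qquad\text{where } S=\nabla^2\psi\big((1+\omega)\nabla F(u)\big),\quad H=\nabla^2F(u).$$

**Theorem 5.4 (Exactness across phase transitions).** *In this setting, suppose that all phases are non-critical and that $E$ contains the rows of $A$, as it does for $\mathbf P=I$. Then there are finitely many phases $u_j$, and $\Gamma$ is bounded as $N\to\infty$. For small fixed $\eta>0$ and $\Omega_j=\{|\Phi-u_j|\le\eta\}$, the SDE output satisfies*

$$\mathrm{TV}(\nu,\pi)=\frac12\sum_j|\nu(\Omega_j)-\pi(\Omega_j)|+o(1).$$

*In particular, $\mathrm{TV}(\nu,\pi)\to0$ if there is one phase, or if $p$ and $q$ are even and the phases form one pair $\pm u$.*

Lemma 5.1 and Theorem 5.2 are proved in Appendix A, Theorem 5.3 in Appendix B, and Theorem 5.4 in Appendices C and D.

## 6 Applications

The proofs for this section are in Appendix E.

### 6.1 Cooling of the Magnet: Across the Curie Temperature

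The Curie–Weiss magnet at inverse temperature $\beta$ is the law on $\{\pm1\}^N$ proportional to $e^{\beta N\bar x^2/2}$, where $\bar x$ is the mean spin. Its Curie point is $\beta=1$. Take $q$ and $p$ at inverse temperatures $0\le\beta_0<\beta_1<1$. The target is then the magnet at $\beta=\beta_1+\omega(\beta_1-\beta_0)$.

**Corollary 6.1.** *Let $\mathbf P$ be the identity or the projection onto constant vectors. For every $\omega>0$ with $\beta\ne1$, the characteristic guidance SDE has $\mathrm{TV}(\nu,\pi)\to0$.*

For comparison, the classifier-free SDE at any fixed scale has $\bar x\to0$ in probability. Its total variation error therefore tends to one when $\beta>1$.

### 6.2 Where the Gap Is Controlled

Theorem 5.2 also applies to strongly coupled and multimodal data.

**Corollary 6.2.**

(a) *Let $q$ be any bounded law. Suppose that $\log(dp/dq)$ is uniformly within $\varepsilon$ of a maximum of $n$ affine functions with slopes in $E$. Then $\Gamma\le\log n+2(1+\omega)\varepsilon$.*

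(b) *Let $q\propto e^{\beta_0h}$ and $p\propto e^{\beta_1h}$ on $\{\pm1\}^N$, for any function $h$ and any $0\le\beta_0<\beta_1$. If $\mathbf P=I$, then $\Gamma\le\inf_\xi\mathrm{KL}(\xi\|\pi)$, where $\xi$ ranges over product laws.*

For an Ising model $\pi\propto e^{x^\top Jx/2}$, the infimum in (b) is $O((N\|J\|_F)^{2/3})$ (Jain et al., 2019). On an $n$-regular graph with couplings $\beta/n$, this is $O(Nn^{-1/3})$ for each fixed $\beta$, including the critical one. As $n\to\infty$, any event of target probability $e^{-cN}$ thus has probability at most $e^{-cN+o(N)}$ under both samplers.

### 6.3 Dense Couplings: Without a Bound on the Rank

At high temperature, the likelihood need not have finite rank, and there is an explicit rate.

**Proposition 6.3.** *Let $q$, $p$ and $\pi$ all be weakly coupled, with the same $\rho_i$, none of them a point mass. Let $J^0$ and $J^1$ be the couplings of $q$ and $p$, and take $\mathbf P=I$. The SDE output satisfies*

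$$\mathrm{KL}(\pi\|\nu)\le C(\delta,\omega)\sum_i\kappa_i^2,\qquad \kappa_i=\sum_j\big[(J^0_{ij})^2+(J^1_{ij})^2\big].$$

On an $n$-regular graph with couplings of order $1/n$, the bound is $O(N/n^2)$.

## 7 Discussion

### 7.1 Inexact Iteration

For the SDE, domination does not need global maximization. Suppose that the sampler holds $v$ fixed between grid times and changes it only to increase $V_v$. Then $\nu\le e^{\Gamma_0}\pi$, where $\Gamma_0=\log Z-V_{v_0}(0,0)$ and $v_0$ is the initial shift. To see this, apply (5) below to $V_v$ on each interval. Every jump is upward, and $V_v\le\log Z+\Lambda_\pi$ at the end.

### 7.2 The Difference with a Single Tilt

Theorem 5.4 does not follow from $\Gamma$ being small. With one phase, Lemma D.1 shows that $\Gamma$ has a positive limit unless $H=0$. No tilt of $q$ then converges to $\pi$ in total variation. The remaining error is removed by re-optimizing the shift along the path.

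## 8 Conclusion

Maximizing characteristic guidance is the upper envelope of a family of subsolutions of the FP equation. This gives a density bound for bounded data and an exactness criterion when the gap is bounded. For the Curie–Weiss magnet, it shows that the SDE can produce an ordered phase from two disordered models, with vanishing total variation error.

## 9 Limitation

**Idealization.** We do not treat score errors, time discretization, state-dependent projections or the cost of global maximization. The gap may be large for real images. We report no experiments.

**Scope of exactness.** Theorem 5.4 has no rate. It covers neither the ODE nor critical phases, and it does not determine the weights of phases that coexist without symmetry. The lattice magnet simulated by Zheng & Lan has unbounded spins and a local temperature term, so it lies outside our assumptions.

## Appendix A. Deriving the Density Bound

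**Lemma 5.1.** Differentiation gives $\nabla_vV_v=\omega(1+\omega)(D_p-D_q)$ and $\nabla_yV_v=(1+\omega)D_p-\omega D_q$, which proves (a). Multiplying the two densities gives

$$\log\operatorname{Aff}(q_{y_2,\tau},\pi_{y,\tau})=\Lambda_p(y_1,\tau)-\alpha\Lambda_q(y_2,\tau)-(1-\alpha)\big(\log Z+\Lambda_\pi(y,\tau)\big),$$

which is (b). Since $\mathcal M[\Lambda_p]=\mathcal M[\Lambda_q]=0$,

$$2\mathcal M[V_v]=|(1+\omega)D_p-\omega D_q|^2-(1+\omega)|D_p|^2+\omega|D_q|^2 .$$

Expanding the square gives (c). ∎

**Smoothing the envelope.** The supports are bounded. Hence the $V_v$ are Lipschitz in $(y,\tau)$ and satisfy $\nabla^2V_v\succeq-CI$, uniformly in $v$. By (b), $V$ is finite, so it is Lipschitz and semiconvex with the same constants.

Where $V$ is differentiable in $y$, the gradients $\nabla V_v$ converge to $\nabla V$ along every maximizing sequence, because each limit point is a subgradient. Ekeland's principle provides such a sequence with $\mathbf P\nabla_vV_v\to0$. This justifies the description of $\nabla V$ in Section 5.1.

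Take a dense sequence $(v_j)$ in $E$ and set $V^n=\frac1n\log\sum_{j\le n}e^{nV_{v_j}}$. With probability weights $\lambda_j\propto e^{nV_{v_j}}$,

$$\mathcal M[V^n]=\sum_j\lambda_j\mathcal M[V_{v_j}]+\frac{n-1}2\sum_j\lambda_j|\nabla V_{v_j}-\nabla V^n|^2\ge0 .$$

The $V^n$ are smooth, have the same Lipschitz and semiconvexity bounds, and converge locally uniformly to $V$. Thus $\nabla V^n\to\nabla V$ wherever the latter exists.

**The SDE.** Under Wiener measure, Itô's formula gives, for $\tau\le\tau'$,

$$V^n(Y_{\tau'},\tau')-V^n(Y_\tau,\tau)\ge\int_\tau^{\tau'}\nabla V^n\cdot dY-\frac12\int_\tau^{\tau'}|\nabla V^n|^2\,dt .\tag{5}$$

Since $Y_t$ has a density, bounded convergence and the Itô isometry extend (5) to $V$. By Girsanov's theorem, the right side is then the increment of the log-density of $\mathbb Q$. Let $L_\tau=d\mathbb Q/d\mathbb P$ on $\mathcal F_\tau$. Subtracting the log-density $\Lambda_\pi(Y_\tau,\tau)$ of $\mathbb P$ shows that

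$$g_\tau+\log L_\tau\quad\text{is nonincreasing in }\tau .\tag{6}$$

As $g\ge0$, we get $L_\tau\le e^\Gamma$ for all $\tau$. Hence $\mathbb Q\le e^\Gamma\mathbb P$ on the whole path space. In particular $Y_\tau/\tau$ converges $\mathbb Q$-almost surely, and $\nu\le e^\Gamma\pi$.

**The ODE.** Let $\gamma$ be the standard Gaussian density, and let $f_s^n$ be the density of $z_s$ under the denoiser $\nabla V^n$. Along its flow,

$$\frac d{ds}\log f_s^n(z_s)=-s\Delta V^n\le s\big(2\partial_\tau V^n+|\nabla V^n|^2\big)=\frac d{ds}\Big[V^n(sz_s,s^2)-\frac{|z_s|^2}2\Big].$$

The backward flow $\Psi_n:z_s\mapsto z_0$ therefore satisfies

$$\gamma(\Psi_n(z))\det\nabla\Psi_n(z)=f_s^n(z)\le\gamma(z)\,e^{V^n(sz,s^2)-V^n(0,0)}.\tag{7}$$

For two trajectories, semiconvexity gives $\frac d{ds}|z_s-z_s'|^2\ge-2Cs|z_s-z_s'|^2$. So the $\Psi_n$ are uniformly Lipschitz, and the subgradient ODE for $V$ has at most one backward trajectory from each point. Limits of smooth trajectories solve that ODE, because the subgradient inequality passes to the limit. Hence $\Psi_n$ converges locally uniformly to its backward flow $\Psi$.

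Jacobian determinants of uniformly Lipschitz convergent maps converge weakly. Thus (7) holds almost everywhere with $\Psi$ and $V$ in place of $\Psi_n$ and $V^n$, and $\det\nabla\Psi\ge0$. Every forward solution has $z_0=\Psi(z_s)$. By the area formula and (3),

$$\Pr(z_s\in\Omega)\le\int_{\Psi(\Omega)}\gamma\le\int_\Omega\gamma(\Psi)\det\nabla\Psi\le e^\Gamma\int_\Omega\gamma(z)\,e^{\Lambda_\pi(sz,s^2)}\,dz .$$

The last integrand is the density of $Y_{s^2}/s$ under $\mathbb P$. The bound passes to weak limits, which proves Theorem 5.2. ∎

## Appendix B. The Exactness Criterion

Under $\mathbb P$, we have $\log L=M-\frac12\langle M\rangle$ with $M=\int(\nabla V-D_\pi)\cdot dB$. By (6),

$$dg_\tau=-dM+\tfrac12d\langle M\rangle-d\Theta$$

for a continuous nondecreasing process $\Theta$.

**Upper bound.** Let $\underline g_\tau=\min_{t\le\tau}g_t$ and $\xi=g-\underline g$. Let $\zeta$ be the first time that $\xi=\varepsilon$. Itô's formula gives

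$$d(\varepsilon-\xi)^2=2(\varepsilon-\xi)(dM+d\Theta+d\underline g)+(1-\varepsilon+\xi)\,d\langle M\rangle .$$

Before $\zeta$, the quantity $(\varepsilon-\xi)^2$ never exceeds its initial value. The total decrease of $\underline g$ is at most $\Gamma$. Taking expectations gives, for every $T$,

$$(1-\varepsilon)\,\mathbb E\langle M\rangle_{\zeta\wedge T}\le2\varepsilon\Gamma .$$

On $\mathcal F_{\zeta\wedge T}$, it follows that $\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac12\mathbb E\langle M\rangle_{\zeta\wedge T}\le2\varepsilon\Gamma$. For $\Omega\in\mathcal F_T$, the event $\Omega\cap\{\zeta>T\}$ belongs to $\mathcal F_{\zeta\wedge T}$. Pinsker's inequality then gives

$$\mathbb P(\Omega)-\mathbb Q(\Omega)\le\mathbb P(\zeta\le T)+\sqrt{\varepsilon\Gamma}.$$

Now let $T\to\infty$.

**Lower bound.** By (6), $g_{\tau'}-g_\tau\le\log(L_\tau/L_{\tau'})$. If $\sup_\tau|L_\tau-1|\le\varepsilon/3$, then $\mathrm{Rise}\le\log\frac{3+\varepsilon}{3-\varepsilon}<\varepsilon$. Doob's inequality yields

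$$\mathbb P(\mathrm{Rise}\ge\varepsilon)\le\frac3\varepsilon\,\mathbb E|L_\infty-1|=\frac6\varepsilon\,\mathrm{TV}(\mathbb Q,\mathbb P).\qquad∎$$

## Appendix C. Weakly Coupled Data

The following lemma contains everything that Theorem 5.4 uses about weak coupling.

**Lemma C.1.** *Let $q$ and $A$ be as in Section 5.3. Fix $\tau$, and let $\Sigma(y)$ be the covariance of $Ax$ under $q_{y,\tau}$. There is $K=K(\delta,k)$ such that, for all $y,y'$:*

(i) $\operatorname{Cov}(q_{y,\tau})\preceq KI$;

(ii) $\|\Sigma(y)-\Sigma(y')\|\le KN^{-1/2}|y-y'|$;

(iii) $\|\Sigma(y)-\Sigma(y')\|\le KN^{-1/2}\big(1-\mathrm{TV}(q_{y,\tau},q_{y',\tau})\big)^{-1/2}$.

*Proof.* Absorb $e^{-\tau x_i^2/2}$ into $\rho_i$, and write $\mathbb E_y$ for expectation under $q_{y,\tau}$. Let $m_i(h)$ be the mean of $\rho_i$ tilted by $e^{hx}$. Then

$$0\le m_i'\le1,\qquad |m_i''|\le2m_i',\qquad m_i'(h+t)\le e^{2|t|}m_i'(h).\tag{8}$$

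**Contraction.** Fix $y$ and $a\in[-1,1]^N$, and consider smooth functions $f(s,x)$ on $[-1,1]^{1+N}$. Let $\Pi_i$ integrate $x_i$ against $\rho_i$ tilted by the field $y_i+sa_i+(Jx)_i$. Put $\Pi=N^{-1}\sum_i\Pi_i$, which preserves $\mathbb E_{y+sa}$.

Write $x_0=s$ and $J_{i0}=a_i$. The function $\Pi_if$ does not depend on $x_i$. For $j,l\ne i$, differentiation gives the sup-norm bounds

$$\|\partial_j\Pi_if\|\le\|\partial_jf\|+|J_{ij}|\,\|\partial_if\|,$$

$$\|\partial_{jl}\Pi_if\|\le\|\partial_{jl}f\|+|J_{ij}|\,\|\partial_{il}f\|+|J_{il}|\,\|\partial_{ij}f\|+2|J_{ij}J_{il}|\,\|\partial_if\| .$$

Here we used that a law on $[-1,1]$ with mean $m$ satisfies $|\operatorname{Cov}(f,x)|\le\|f'\|$ and $|\operatorname{Cov}(f,(x-m)^2)|\le2\|f'\|$.

With sums over $j,l\ge1$, set

$$n_1=\sum\|\partial_jf\|,\qquad n_2=\sum\|\partial_{jl}f\|,\qquad n_3=\sum\|\partial_{0j}f\|,\qquad n_4=\|\partial_{00}f\| .$$

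The corresponding quantities for $\Pi f$ satisfy

$$n_1'\le(1-\tfrac\delta N)n_1,\qquad n_2'\le(1-\tfrac\delta N)n_2+\tfrac{2n_1}N,$$

$$n_3'\le(1-\tfrac\delta N)n_3+\tfrac{n_2+2n_1}N,\qquad n_4'\le n_4+\tfrac{2n_3+2n_1}N .$$

**Part (i).** The first inequality shows that $\Pi^tf\to\mathbb E_{y+sa}f$ uniformly, at rate $(1-\delta/N)^t$. At $s=0$, the operator $\Pi$ is an average of orthogonal projections in $L^2(q_{y,\tau})$. The spectral theorem therefore gives

$$\operatorname{Var}_yf\le\delta^{-1}\sum_i\mathbb E_y(f-\Pi_if)^2\le\delta^{-1}\sum_i\|\partial_if\|^2 .\tag{9}$$

Taking $f$ linear proves (i).

**Part (ii).** Summing the four recursions in turn gives

$$\sup_tn_4(\Pi^tf)\le C_\delta\,(n_1+n_2+n_3+n_4)(f).$$

The same bound holds for $|\partial_s^2\mathbb E_{y+sa}f|$. Choose $f=m_i(y_i+sa_i+(Jx)_i)$, whose mean is $\mathbb E_{y+sa}x_i$. By (8),

$$|\partial_{y_i}\operatorname{Var}_y(a\cdot x)|=\big|\partial_s^2\mathbb E_{y+sa}x_i\big|_{s=0}\le Cm_i'(y_i).$$

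Polarize, apply this to the rows of $\sqrt NA$, and integrate one coordinate at a time. The result is

$$\|\Sigma(y)-\Sigma(y')\|\le\frac CN\,w,\qquad w=\sum_i|m_i(y_i)-m_i(y_i')| .\tag{10}$$

Since $w\le\sqrt N|y-y'|$, part (ii) follows.

**Part (iii).** Consider

$$\varphi(x)=\sum_i\operatorname{sign}(y_i'-y_i)\,\big[x_i-m_i(y_i+(Jx)_i)\big].$$

Then $\mathbb E_y\varphi=0$, and (8) gives $\mathbb E_{y'}\varphi\ge e^{-2}w$. Since $|\partial_j\varphi|\le2$, inequality (9) bounds its variance under both laws by $4N/\delta$. Chebyshev's inequality at the midpoint of the two means gives $1-\mathrm{TV}\le CN/w^2$. Together with (10), this proves (iii). ∎

By (ii), the centered vector $Ax$ is asymptotically Gaussian under any sequence of posteriors of $q$ along which its covariance converges. Indeed, the Hessian of its log moment generating function converges locally uniformly to a constant.

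## Appendix D. Proof of Theorem 5.4

### D.1 The Phases

We have $\nabla^2\psi_N(\theta)=\Sigma(\sqrt NA^\top\theta)$ at $\tau=0$. By Lemma C.1, these Hessians are uniformly bounded and Lipschitz. Hence $\psi_N\to\psi$ locally in $C^2$.

Since $\psi$ is finite and differentiable, the Gärtner–Ellis theorem gives a large deviation principle for $\Phi$ under $q$, with rate $\psi^*$. By Varadhan's lemma, $\Phi$ concentrates under $\pi$ on the compact set of phases (Dembo & Zeitouni, 1998).

At a phase $u$, optimality gives $\theta:=(1+\omega)\nabla F(u)\in\partial\psi^*(u)$, so $u=\nabla\psi(\theta)$. Thus $\theta$ is a zero of

$$\theta\mapsto\theta-(1+\omega)\nabla F(\nabla\psi(\theta)).$$

The derivative there is $I-(1+\omega)HS$, which is invertible. So the phases are isolated, and there are finitely many. The same map with $\psi_N$ has a zero $\theta_N\to\theta$.

Fix a phase and omit its index. Put

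$$u_N=\nabla\psi_N(\theta_N),\qquad d\mu\propto e^{N\theta_N\cdot\Phi}dq,\qquad U=\sqrt N(\Phi-u_N).$$

The law $\mu$ is a tilt of $q$ by a vector in $E$. Under it, $U$ has mean zero and covariance tending to $S$. Moreover $d\pi\propto e^{(1+\omega)r(U)}d\mu$, where

$$r(U)=N\big[F(u_N+U/\sqrt N)-F(u_N)\big]-\sqrt N\,\nabla F(u_N)\cdot U .$$

On the support $|r(U)|\le C|U|^2$, and $r(U)\to\frac12U^\top HU$ locally uniformly.

We claim that, for small $\eta$ and $c>0$,

$$\limsup_N\ \mathbb E_\mu\big[e^{(1+\omega)r(U)+c|U|^2};\ \Omega\big]<\infty .\tag{11}$$

Given $\varepsilon>0$, take $\eta$ small and $N$ large. Taylor's formula for $\psi_N$ gives

$$\log\mathbb E_\mu e^{v\cdot U}\le\tfrac12v^\top Sv+\varepsilon|v|^2\qquad\text{for }|v|\le3\eta\|S^{-1}\|\sqrt N .$$

Consider a unit cube with corner $z\in\mathbb Z^k$ that meets $U(\Omega)$. Chernoff's bound with $v=S^{-1}z$ bounds its mass by

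$$\exp\big(-\tfrac12z^\top S^{-1}z+C\varepsilon|z|^2+C|z|\big).$$

On this cube, $r\le\frac12z^\top Hz+\varepsilon|z|^2+C(1+|z|)$. Non-criticality makes the sum over $z$ converge, which proves (11).

The normalizer $\mathbb E_\mu[e^{(1+\omega)r};\Omega]$ is also bounded below, because $U$ is tight under $\mu$. Hence $U$ is tight under $\pi(\cdot|\Omega)$, and the density of $\pi(\cdot|\Omega)$ with respect to $\mu$ is uniformly bounded on each set $\{|U|\le R\}$. Consequently, for every $\varepsilon>0$ there is $C_\varepsilon$ such that, for large $N$,

$$\mathbb P(\,\cdot\mid X\in\Omega)\le C_\varepsilon\,\mathbb P_\mu(\cdot)+\varepsilon .\tag{12}$$

Finally, apply (4) to the phase of largest $\pi$-mass:

$$\Gamma\le\mathrm{KL}(\mu\|\pi)=\log\frac{\mathbb E_\mu[e^{(1+\omega)r};\Omega]}{\pi(\Omega)}-(1+\omega)\mathbb E_\mu r=O(1).$$

### D.2 The Gap Inside a Phase

For the fixed phase, define

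$$G(\Sigma)=\frac{1+\omega}2\log\det(I-\Sigma H)-\frac12\log\det\big(I-(1+\omega)\Sigma H\big).$$

For small $c>0$, this function is continuous on $\{0\preceq\Sigma\preceq S+cI\}$, and $G(0)=0$.

It is also nondecreasing in the matrix order on that set. With $H_t=H(I-t\Sigma H)^{-1}$, its gradient is $\frac{1+\omega}2(H_{1+\omega}-H_1)$. This is positive semidefinite, because $\partial_tH_t=H_t\Sigma H_t\succeq0$.

**Lemma D.1.** *Let $(y,\tau)$ depend on $N$, and put $\mu'=\mu_{y,\tau}$ and $\pi'=\pi_{y,\tau}$. Suppose that the mean and covariance of $U$ under $\mu'$ tend to $b$ and $\Sigma$, with $0\prec\Sigma\preceq S$. Suppose also that $U$ is tight under $\pi'$. Then $g(y,\tau)\to G(\Sigma)$.*

*Proof.* By Appendix C, $U\Rightarrow\mathcal N(b,\Sigma)$ under $\mu'$, and the moment generating functions converge. We have $d\pi'\propto e^{(1+\omega)r(U)}d\mu'$. Tightness under $\pi'$ forces the normalizer to converge to its Gaussian value. Thus, under $\pi'$,

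$$U\Rightarrow\mathcal N(b',\Sigma'),\qquad \Sigma'^{-1}=\Sigma^{-1}-(1+\omega)H,$$

for some $b'$. A Gaussian integration gives

$$\max_c\ \operatorname{Aff}\big(\mathcal N(c,\Sigma),\mathcal N(b',\Sigma')\big)=e^{-G(\Sigma)/(1+\omega)},\tag{13}$$

with the maximum at $c=b'$.

Tilt $\mu'$ by $e^{v\cdot U}$, where $v=\Sigma^{-1}(b'-b)$. This tilt is admissible in (3). By Fatou's lemma, its affinity with $\pi'$ is asymptotically at least (13). Therefore $\limsup g\le G(\Sigma)$.

Conversely, take any $q'=q_{y+\theta,\tau}$ with $\operatorname{Aff}(q',\pi')$ bounded away from zero. By Hölder's inequality, the set $\{|U|>R\}$ contributes at most $\pi'(|U|>R)^{1-\alpha}$ to this affinity. On its complement, $d\pi'/d\mu'$ is bounded. So $\operatorname{Aff}(q',\mu')$ is also bounded away from zero.

Hölder's inequality also gives $\operatorname{Aff}\le(1-\mathrm{TV})^\alpha+(1-\mathrm{TV})^{1-\alpha}$, so $\mathrm{TV}(q',\mu')$ stays away from one. By Lemma C.1(iii), the covariance of $U$ under $q'$ tends to $\Sigma$. Its mean is bounded, by Chebyshev's inequality. Along a subsequence, then, $U\Rightarrow\mathcal N(c,\Sigma)$ under $q'$.

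Rényi divergence does not increase under measurable maps, and it is jointly lower semicontinuous under weak convergence (van Erven & Harremoës, 2014). Hence the limiting affinity is at most (13). This gives $\liminf g\ge G(\Sigma)$. ∎

### D.3 The Gap Stops Rising Once the Phase Is Chosen

Put $a=N^{-1/2}$. We show that the rise of $g_\tau$ on $[a,\infty)$ tends to zero in $\mathbb P$-probability. Fix $T$.

**Posterior covariances.** Let $b_\tau$ and $\Sigma_\tau$ be the mean and covariance of $U$ under $\mu_{Y_\tau,\tau}$. Let $C_\tau$ be the covariance of $x$ under that law. Under $\mathbb P_\mu$,

$$db_\tau=AC_\tau\,dB_\tau,\qquad d\Sigma_\tau=d\Xi_\tau-AC_\tau^2A^\top d\tau .$$

The martingale $b$ is bounded in $L^2$ uniformly in $N$, so $\sup_\tau|b_\tau|$ is tight. By Lemma C.1(ii), the entries of the martingale $\Xi$ have quadratic variation $O(T/N)$ on $[0,T]$. By part (i), $0\preceq AC_\tau^2A^\top\preceq K\Sigma_\tau$.

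Apply Doob's inequality to $\Xi$ and to $\int e^{K\tau}d\Xi_\tau$. With probability tending to one, uniformly for $0\le\tau\le\tau'\le T$,

$$e^{-KT}S-o(1)I\preceq\Sigma_\tau\preceq S+o(1)I,\qquad \Sigma_{\tau'}\preceq\Sigma_\tau+o(1)I .\tag{14}$$

Comparison with the estimator $AY_T/T$ of $AX$ also gives $\mathbb E_\mu\operatorname{tr}\Sigma_T\le k/T$. By (12), the tightness of $b$, the bounds (14) and the smallness in probability of $\Sigma_T$ for large $T$ all transfer to $\mathbb P(\cdot\mid X\in\Omega)$.

**Posterior tightness.** Let $\hat\jmath$ index the phase nearest to $\Phi(Y_a/a)$, and let $\hat U$ be the variable $U(X)$ for that phase. Since

$$\mathbb E|\Phi(Y_a/a)-\Phi(X)|^2\le\frac k{aN}\to0,$$

we have $X\in\Omega_{\hat\jmath}$ with probability tending to one. Hence $\hat U$ is tight under $\mathbb P$.

Given $\varepsilon>0$, choose radii $R_m$ with $\mathbb P(|\hat U|>R_m)\le\varepsilon4^{-m}$ for all $N$. Doob's inequality shows that, with probability at least $1-\varepsilon$,

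$$\mathbb P(|\hat U|>R_m\mid\mathcal F_\tau)\le2^{-m}\qquad\text{for all }m\ge1,\ \tau\ge a .$$

As $\hat\jmath$ is $\mathcal F_a$-measurable, this is uniform tightness of $U$ under the posteriors $\pi_{Y_\tau,\tau}$.

**The interval $[a,T]$.** On the events just described, every sequence of points $(Y_\tau,\tau)$ with $a\le\tau\le T$ has a subsequence that satisfies Lemma D.1. Therefore, with $G$ and $\Sigma_\tau$ taken from the phase $\hat\jmath$,

$$\sup_{a\le\tau\le T}|g_\tau-G(\Sigma_\tau)|\to0\quad\text{in }\mathbb P\text{-probability}.\tag{15}$$

By (14) and the monotonicity of $G$, the rise on $[a,T]$ tends to zero. Also, $g_a$ is tight.

**The interval $[T,\infty)$.** By (6), $e^{-g_\tau}$ is the martingale $L_\tau$ times a nondecreasing process. So $1-e^{-g_\tau}$ is a nonnegative supermartingale, and

$$\mathbb P\Big(\sup_{\tau\ge T}g_\tau>\varepsilon\Big)\le\frac{\mathbb E(1-e^{-g_T})}{1-e^{-\varepsilon}} .$$

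By (15) and $G(0)=0$, the right side vanishes as $N\to\infty$ and then $T\to\infty$. The rise on $[a,\infty)$ is at most the rise on $[a,T]$ plus $\sup_{\tau\ge T}g_\tau$. It therefore tends to zero.

### D.4 The Initial Interval Affects Only the Phase Weights

Given $Y_a=y$, the continuations of $\mathbb P$ and $\mathbb Q$ are the target and guided processes for the pair $(p_{y,a},q_{y,a})$. The gap of that pair is $g(y+\cdot,a+\cdot)$. Apply Theorem 5.3 conditionally. By Section D.3, the total variation distance between the continuations tends to zero in $\mathbb P$-probability. Since $L_a\le e^\Gamma$,

$$\mathbb E|L_\infty-L_a|\to0 .$$

Thus $d\nu/d\pi=\mathbb E[L_\infty\mid X]$ is within $o(1)$ in $L^1(\pi)$ of $\ell(x)=\mathbb E[L_a\mid X=x]$. The function $\ell$ is the average of the path functional $L_a$ over $\tau x+W_\tau$. It is defined for every $x$ and takes values in $[0,e^\Gamma]$.

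Fix a phase, work under $\mathbb P_\mu$, and put $\varphi_\tau=\mathbb E_\mu[\ell(X)\mid\mathcal F_\tau]-\mathbb E_\mu\ell$. Then $d\varphi_\tau=\operatorname{Cov}(\ell(X),X\mid\mathcal F_\tau)\cdot dB_\tau$. Lemma C.1(i) gives $\mathbb E_\mu\varphi_a^2\le Ka\operatorname{Var}_\mu\ell$. Consequently,

$$\operatorname{Var}_\mu\ell=\mathbb E_\mu[\varphi_aL_a]\le e^\Gamma\sqrt{Ka\operatorname{Var}_\mu\ell},$$

and so $\operatorname{Var}_\mu\ell\le Kae^{2\Gamma}\to0$.

By (12), $\ell$ is asymptotically constant on each phase. Since $\pi(\bigcup_j\Omega_j)\to1$,

$$\frac{d\nu}{d\pi}=\sum_jc_j\mathbf 1_{\Omega_j}+o(1)\quad\text{in }L^1(\pi),$$

for bounded constants $c_j$ that may depend on $N$. This gives the stated formula for $\mathrm{TV}(\nu,\pi)$.

Theorem 5.2 gives $\nu(\bigcup_j\Omega_j)\to1$, which settles the case of one phase. If $p$ and $q$ are even, then so are $V$, $\nu$ and $\pi$. Both laws then give limiting mass $1/2$ to each phase of a pair $\pm u$. ∎

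## Appendix E. Proofs for the Applications

**Corollary 6.1.** The law $q$ is weakly coupled, with $J_{ij}=\beta_0/N$ for $i\ne j$. Take $\Phi=\bar x$ and $F(u)=(\beta_1-\beta_0)u^2/2$. Let

$$I_0(u)=\tfrac{1+u}2\log(1+u)+\tfrac{1-u}2\log(1-u).$$

By Cramér's theorem and Varadhan's lemma, $\psi$ exists, and $\psi^*$ is the convex function $I_0-\beta_0u^2/2$. The phases therefore maximize $\beta u^2/2-I_0(u)$, and non-criticality reads $\beta(1-u^2)<1$.

For $\beta<1$, the only phase is $0$. For $\beta>1$, the phases are the two nonzero solutions of $u=\tanh\beta u$. All of these are non-critical, so Theorem 5.4 applies. ∎

**The classifier-free comparison.** By Lemma C.1(i), the classifier-free denoiser is $C$-Lipschitz uniformly in $N$. It is also odd. Let $\operatorname{clip}$ be the projection onto $[-1,1]$. Then $N^{-1}\sum_i\operatorname{clip}(Y_{T,i})$ has mean zero. Its variance is at most $Te^{2CT}/N$, by Grönwall's lemma and the Gaussian Poincaré inequality.

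Coordinate $i$ of either model's denoiser lies between $\tanh(y_i-1)$ and $\tanh(y_i+1)$. So there are $M$ and $b$, independent of $N$, such that the guided drift of $Y_i$ is bounded by $M$ and points outward with size at least $3/4$ when $|Y_i|\ge b$. Let $\chi$ be the even function that vanishes at infinity and satisfies

$$-\chi'(t)=\min\Big\{\frac{e^{4Mt}-1}{e^{4Mb}-1},\ e^{b-t}\Big\},\qquad t\ge0 .$$

By Itô's formula, $e^{c\tau}\chi(Y_{\tau,i})$ is a supermartingale for some $c>0$. Hence $Y_i$ visits $[-1,1]$ after time $T$ with probability at most $Ce^{-cT}$. Otherwise the output coordinate, which is $\pm1$ by Theorem 5.2, equals $\operatorname{clip}(Y_{T,i})$. Letting $N\to\infty$ and then $T\to\infty$ gives $\bar x\to0$ in probability. ∎

**Corollary 6.2.** For (a), let $l$ be the affine function, among the $n$ given, with the largest $Z_l=\mathbb E_qe^{(1+\omega)l}$. Then $Z\le ne^{(1+\omega)\varepsilon}Z_l$. The tilt $Z_l^{-1}e^{(1+\omega)l}q$ thus has density at most $ne^{2(1+\omega)\varepsilon}$ with respect to $\pi$. Apply (4).

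For (b), it suffices by continuity to take $\xi$ of full support. Put $\mu_s\propto\xi^{1-s}\pi^s$. Then

$$\frac d{ds}\mathrm{KL}(\mu_s\|\pi)=-(1-s)\operatorname{Var}_{\mu_s}\log(\pi/\xi)\le0\qquad(0\le s\le1).$$

At $s=\beta_0/(\beta_1+\omega(\beta_1-\beta_0))$, the law $\mu_s$ is a linear tilt of $q$. Apply (4) again. ∎

**Proposition 6.3.** Use the functions $m_i$ of Appendix C. For $v_i\ge2$,

$$\frac{\partial_{v_i}V_v}{\omega(1+\omega)}\le m_i(y_i+\omega v_i+1)-m_i\big(y_i+(1+\omega)v_i-1\big)\le0 .$$

Similarly, this derivative is nonnegative for $v_i\le-2$. So the supremum is attained, and at a maximizer $D_{CH}=D_p(y_1,\tau)=D_q(y_2,\tau)$.

For each of the three models, with coupling $J'$, the denoiser satisfies $D_i=\mathbb E\,m_i(y_i+(J'x)_i)$. By (9), $\operatorname{Var}(J'x)_i\le C\kappa_i$. Taylor's formula and (8) then give

$$m_i^{-1}(D_i)=y_i+(J'D)_i+O(\kappa_i).\tag{16}$$

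Take $1+\omega$ times (16) for $p$ at $y_1$, and subtract $\omega$ times (16) for $q$ at $y_2$. The shift cancels. So $D_{CH}$ satisfies (16) at $y$ with the target coupling $J=(1+\omega)J^1-\omega J^0$, as does $D_\pi$.

Put $e_i=|m_i^{-1}(D_{CH,i})-m_i^{-1}(D_{\pi,i})|$, and let $|J|$ be the matrix of absolute values. Then $e\le|J|e+C\kappa$ entrywise. Hence $e\le\bar e:=C(I-|J|)^{-1}\kappa$, where $\bar e$ is deterministic and $|\bar e|\le C|\kappa|/\delta$. By (8),

$$|D_{CH,i}-D_{\pi,i}|\le C\bar e_i\,m_i'(y_i)\le C\bar e_i\operatorname{Var}_{\pi_{y,\tau}}(x_i).$$

The target's posterior covariance $C_\tau$ satisfies $\frac d{d\tau}\mathbb EC_\tau=-\mathbb EC_\tau^2$, so $\mathbb E\int_0^\infty(C_\tau)_{ii}^2\,d\tau\le1$. Girsanov's theorem now gives

$$\mathrm{KL}(\pi\|\nu)\le\frac12\,\mathbb E\int_0^\infty|D_{CH}-D_\pi|^2\,d\tau\le C\sum_i\kappa_i^2 .\qquad∎$$
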